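# The Complexity of Existence in Nondifferentiable Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to decide whether a quadratic function plus a sublinear term, with rational data, attains its infimum on a polyhedron. If the term is a sum of a fixed positive number of Euclidean norms, the question is complete for $\mathrm{P}^{\mathrm{NP}}$. If the number of norms is part of the input, it is complete for a class, introduced here, which models polynomial time with an exact solver for bounded polynomial programs. The existence questions for general polynomial programs and for unconstrained quartics are complete for the same class. For the support function of an existentially defined compact set, existence is hard for the second level $\Sigma_2\mathbb R$ of the real polynomial hierarchy, and both it and its negation lie in $\mathrm{NP}^{\Sigma_2\mathbb R}$. This last bound comes from a general theorem: $\Sigma_{\ell+1}\mathbb R=\mathrm{NP}^{\Sigma_\ell\mathbb R}$ for every $\ell\ge2$.

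**Key Words.** Existence of optimal solutions, Frank–Wolfe theorem, support functions, polynomial programming, real polynomial hierarchy.

## 1. Introduction

Let $X\subset\mathbb R^n$ be a polyhedron and $q$ a quadratic function, not necessarily convex, both with rational coefficients. We study the program

$$(\mathrm P):\qquad \text{minimize } F(x)=q(x)+h(x),\quad\text{subject to } x\in X,$$

where $h$ has one of the forms

$$h(x)=\sum_{i=1}^k(x^TB_ix)^{1/2},\tag{1}$$

$$h(x)=\max_{v\in S}x^Tv.\tag{2}$$

Here, the $B_i$ are rational positive semidefinite matrices, and $S$ is nonempty and compact. By fixing an extra coordinate at $1$, one can make $q$ homogeneous and allow norms of affine maps in (1).

Parida and Sen (Ref. 1) wanted to know that such a program has a solution before an algorithm is run on it. For $h=0$, the Frank–Wolfe theorem (Ref. 2) says that feasibility and boundedness below suffice. This remains true with one convex quadratic constraint (Ref. 3), or one convex polynomial constraint (Ref. 4). Corollary 1 of Ref. 5 asserts the same for (1) with $k=1$. That assertion is incorrect: the function $(x_1^2+x_2^2)^{1/2}-x_1x_2$ has the unattained infimum $0$ on $\{x_1=1,\ x_2\ge0\}$.

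We ask how complicated a correct criterion must be. The closest earlier result is that of Ahmadi and Zhang (Ref. 6). They proved that attainment is strongly NP-hard to decide for quartic objectives, and for linear objectives with quadratic constraints.

In Section 3, existence is shown to be $\mathrm P^{\mathrm{NP}}$-complete for every fixed $k\ge1$. In Section 4, where $k$ is variable, deciding existence is shown to be exactly as hard as deciding the outcome of a polynomially long adaptive sequence of exact global minimizations. The same is proved for the two problems of Ref. 6. These lower bounds hold even for feasible programs known to be bounded below.

Section 5 treats the minimax case (2). Let $\Sigma_\ell\mathbb R$ be the class of problems reducible to the truth of sentences over the ordered field $\mathbb R$ with $\ell$ alternating quantifier blocks, the first existential (Refs. 7 and 8). We write $\exists\mathbb R=\Sigma_1\mathbb R$. Both existence and nonexistence can be expressed with three blocks. We prove that, from the third level on, the outer block of real variables can be replaced by a short binary certificate, to be checked by two questions of the next lower level. For formulas without multiplication, real quantifiers were reduced to binary ones by Sontag (Ref. 9). With multiplication, a witness can have exponential algebraic degree, and we know of no earlier result of this kind.

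All complexity statements refer to the Turing model and to polynomial-time many-one reductions. The Euclidean norm is denoted by $|\cdot|$.

## 2. Preliminary Results

The polynomials in a formula may be given by circuits with rational constants and the operations $+,-,\times$. This does not change $\Sigma_\ell\mathbb R$, since the gate values can be added to the innermost block. Our basic tool is effective quantifier elimination; see Ref. 10, or Theorem 14.16 of Ref. 11.

**Theorem 2.1.** For each $\ell$, there is a polynomial $\pi$ with the following property. A prenex formula of size $s$ with at most $\ell$ blocks is equivalent to a quantifier-free formula in which the number of polynomials, their degrees, and the bit lengths of their integer coefficients are at most $2^{\pi(s)}$. If the total number of variables is fixed and the polynomials are written out densely, quantifiers can be eliminated in polynomial time.

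Below, $\Lambda$ denotes a number $2^{\pi(s)}$, where $\pi$ may be enlarged from one use to the next. By repeated squaring, $2^\Lambda$ and $2^{-\Lambda}$ have circuits of polynomial size.

**Lemma 2.1.** The following hold for sets and graphs defined by formulas of size $s$ with a bounded number of blocks.

(a) A nonempty set contains a point of norm at most $2^\Lambda$.

(b) A finite subset of $\mathbb R$ has at most $\Lambda$ elements. Its nonzero elements and nonzero differences have absolute values in $[2^{-\Lambda},2^\Lambda]$.

(c) A set with empty interior lies in the zero set of a nonzero polynomial of degree at most $\Lambda$. This is true even if the formula has real parameters.

(d) A bounded positive function $\psi$ on $(0,1]$ satisfies $\psi(w)\ge w^\Lambda$ for all small $w$, even with real parameters. If there are no parameters, $\psi\le1$, and $\psi$ is nondecreasing, this holds for all $w\le1/2$.

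**Proof.** For (a) and (b), apply Theorem 2.1 and Cauchy's root bounds to the set of norms, the set itself, and its set of differences. For (c), multiply the nonzero polynomials in the quantifier-free formula.

For (d), let $H$ be this product for the graph of $\psi$, of degree at most $\Lambda_0$. After division by a power of the second variable, $H(w,0)\not\equiv0$. For small $w$,

$$c\,w^{\Lambda_0}\le|H(w,0)|=|H(w,0)-H(w,\psi(w))|\le c'\psi(w),$$

with $c,c'>0$. Without parameters, $H$ has integer coefficients of bit length at most exponential in a polynomial of $s$. Hence $\psi(w)\ge w^{\Lambda_0+1}$ for $w\le2^{-\Lambda_1}$. Monotonicity gives $\psi(w)\ge\psi(w^{\Lambda_1})\ge w^{\Lambda_1(\Lambda_0+1)}$ for $w\le1/2$. □

**Lemma 2.2.** Let $G$ be continuous on a nonempty polytope $Y$, let $b$ be one of the coordinates of $y$, and let $1<p<\infty$. The infimum of

$$G(y)+\|(b,r)\|_p-r,\qquad y\in Y,\quad r\ge0,$$

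is $\min_YG$. It is attained if and only if $G$ has a minimizer with $b=0$.

**Proof.** The added term vanishes if $b=0$. Otherwise, it is positive and tends to zero as $r\to\infty$. □

## 3. A Fixed Number of Norms

**Theorem 3.1.** Let $k\ge1$ be fixed, and let $h$ have the form (1). Deciding whether (P) has an optimal solution is $\mathrm P^{\mathrm{NP}}$-complete. Hardness persists for feasible programs that are bounded below.

**Proof.** We first prove hardness. It is $\mathrm P^{\mathrm{NP}}$-complete to decide a specified bit of the lexicographically extreme satisfying assignment of a Boolean formula (Krentel, Ref. 12). By adding variables, we may assume that the formula is satisfiable and in 3-conjunctive normal form. We ask whether $z_j=0$ in the least satisfying assignment.

Let $Y$ consist of the $z\in[0,1]^n$ for which the literals of each clause have sum at least $1$. Put

$$\sigma(z)=\sum_i z_i(1-z_i),\qquad G(z)=\sum_i2^{n-i}z_i+6\cdot2^n\sigma(z).$$

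If $\sigma(z)\ge1/6$, then $G(z)\ge2^n$, which exceeds the value of every assignment. Otherwise, each $z_i$ is within $2z_i(1-z_i)<1/3$ of an integer. The rounded vector $\hat z$ then satisfies every clause, and $G(z)\ge G(\hat z)+5\cdot2^n\sigma(z)$. So the least satisfying assignment is the only minimizer, and Lemma 2.2 applies with $b=z_j$.

For the upper bound, we adapt the face argument of Vavasis (Ref. 13). Given $x\in X$, let $I=\{i:B_ix=0\}$, take $R\ge\|x\|_\infty$, and put $\tau_i=\frac12(x^TB_ix)^{-1/2}$ for $i\notin I$. On the polytope

$$Y=\{y\in X:\ \|y\|_\infty\le R,\ B_iy=0\text{ for }i\in I\},$$

we have

$$F(y)\le q_\tau(y):=q(y)+\sum_{i\notin I}\Big(\tau_i\,y^TB_iy+\frac1{4\tau_i}\Big),$$

with equality at $x$. Choose a minimizer $y$ of $q_\tau$ on $Y$ lying in a face of least dimension. Then $F(y)\le F(x)$.

The Hessian of $q_\tau$ is positive definite along this face, since a null direction would lead to a minimizer in a smaller face. Choose independent active constraints defining the affine hull of the face. The corresponding Lagrange system is linear and nonsingular. By Cramer's rule, $y=y_J(\tau,R)$, where $J$ records $I$ and the chosen constraints. The rational function $y_J$ has at most $k+1$ arguments and is computable from $J$ in polynomial time.

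Let $V_J$ be the set of $t$ such that, for some $(\tau,R)$, the Lagrange system is nonsingular, $y_J\in X$, and $F(y_J)\le t$. We have shown that

$$\{t:\ F(x)\le t\text{ for some }x\in X\}=\bigcup_JV_J.$$

Each $V_J$ is defined with at most $2k+2$ variables. By Theorem 2.1, we can find in polynomial time whether it is empty, all of $\mathbb R$, or a half-line. In the last case, we can find its algebraic endpoint $v_J$ and decide whether $v_J\in V_J$. Root bounds give a polynomially bounded integer $d$ such that $|v_J|<2^d$ and distinct endpoints differ by more than $2^{-d}$.

Two NP queries tell whether all $V_J$ are empty or some $V_J=\mathbb R$. In either case, there is no solution. Otherwise, binary search finds the least multiple $t$ of $2^{-d}$ for which some $v_J\le t$. Every such $v_J$ equals $\inf_X F$. A last query asks whether one of them belongs to its $V_J$. □

**Remark 3.1.** The proof also shows that boundedness below is in coNP for fixed $k$. Existence is in neither NP nor coNP, unless these classes coincide. By Lemma 2.2, the hardness assertion also holds for a single $p$-norm, for every $1<p<\infty$.

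## 4. Sums of Norms and Polynomial Programs

An *optimization circuit* has rational constants, the gates $+,-,\times$, and *minimum gates*. A minimum gate receives from earlier gates the coefficients of quadratic polynomials $p_1,\dots,p_m$. It returns

$$\min\{y_1:\ y\in[-1,1]^n,\ p_1(y)=\dots=p_m(y)=0\},$$

or $2$ if the set is empty. The circuit *accepts* if its last value is nonnegative. Let $\mathrm P^{\mathrm{opt}}$ be the class of problems reducible to acceptance by such a circuit.

After auxiliary variables are introduced and scaled, one minimum gate finds the value of any polynomial program whose variables have a given bound. Further gates find the coordinates of a solution one at a time.

The equations $y_1=0$, $(1+a^2)y_2^2=a$ give a *sign gate*, which returns $0$ if $a\ge0$ and $2$ otherwise. Hence circuits can simulate branching, and $\mathrm P^{\mathrm{opt}}$ is closed under complement. Feasibility of quadratic equations in the cube is $\exists\mathbb R$-complete, by Lemma 2.1(a) and the scaling at the end of the next proof. Unrolling an oracle machine into a circuit therefore gives

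$$\mathrm P^{\exists\mathbb R}\subseteq\mathrm P^{\mathrm{opt}}.$$

The first lemma is a real counterpart of Krentel's lexicographic encoding of oracle answers.

**Lemma 4.1.** From an optimization circuit, one can compute in polynomial time two systems of rational quadratic equations, with nonempty solution sets $Z_0,Z_1\subset[-2,2]^n$, having the following property. The numbers $\alpha_i=\max\{z_1:z\in Z_i\}$ lie in $[1,2]$, and $\alpha_0>\alpha_1$ if the circuit accepts, while $\alpha_0<\alpha_1$ if it does not.

**Proof.** Append a sign gate, and number the minimum gates $1,\dots,T$ in order. Relax the $j$th of them to

$$\theta_j\in\{0,1\},\quad y^j\in[-1,1]^{n_j},\quad\theta_j\,p(y^j)=0,\quad t_j=\theta_jy^j_1+2(1-\theta_j).$$

Here, $p$ runs over the polynomials of the gate, whose coefficients are computed from $t_1,\dots,t_{j-1}$. The possible vectors $t$ form a compact set $W\subset[-1,2]^T$, on which $t_T\in\{0,2\}$. Every partial choice can be completed by setting the remaining $\theta_j$ to zero. Thus the vector $t^*$ of true outputs is the lexicographic minimum of $W$.

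For $t\in W$, write $u=t-t^*$. Let

$$\psi(w)=\min\Big(\{1\}\cup\big\{\max_{i<j}|u_i|:\ t\in W,\ 2\le j\le T,\ u_j\le-w\big\}\Big).$$

This function is nondecreasing, and it is positive by compactness and lexicographic minimality. Its graph has a formula of polynomial size with a bounded number of blocks. Since also $u_1\ge0$, Lemma 2.1(d) gives, for $0<w\le1/2$ and every $j$,

$$|u_i|<w^\Lambda\ \text{ for all }i<j\quad\Longrightarrow\quad u_j>-w.\tag3$$

Define

$$w_T=\tfrac1{16},\quad w_{j-1}=w_j^{8\Lambda},\quad\lambda_1=1,\quad\lambda_{j+1}=\lambda_jw_j^2,\quad L(t)=\sum_j\lambda_jt_j.$$

These numbers have circuits of polynomial size. Since $\prod_{l\ge i}w_l\ge w_i^2$, we have $\lambda_iw_i^4\le\lambda_jw_j$ for $i<j$.

Suppose that $t_T\ne t_T^*$, and let $j$ be the first index with $|u_j|\ge w_j$. By (3), $u_i>-w_i^5$ for all $i\le j$. In particular, $u_j\ge w_j$. Therefore

$$L(u)\ge\lambda_jw_j-\sum_{i<j}\lambda_iw_i^5-3\sum_{i>j}\lambda_i\ge\lambda_jw_j\Big(1-\frac18-\frac38\Big)>0.$$

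So $L(t)>L(t^*)$ whenever $t$ gives the wrong answer.

To define $Z_i$, add to the relaxed gates the equations

$$\theta^2=\theta,\qquad\theta(t_T-2i)=0,\qquad z_1=1+\theta\big(\tfrac12-\tfrac1{10}L(t)\big).$$

Since $|L|\le4$ on $W$, the maxima $\alpha_i$ have the required properties.

It remains to make the equations quadratic. Express $|y|\le1$ by $y^2+y'^2=1$. All intermediate circuit values are bounded in absolute value by $1/\delta$, for some $\delta=2^{-\Lambda}$. Generate $\delta$ by squaring equations, and represent an intermediate value $a$ by the variable $\tilde a=\delta a$. Sums give linear equations, and a product $c=ab$ gives $\delta\tilde c=\tilde a\tilde b$. □

**Lemma 4.2.** Given an optimization circuit, there is a polynomially bounded, computable $m_0$ with the following property. For $m\ge m_0$ and $\varepsilon=2^{-2^m}$, one can compute rational quartic forms $P_0,P_1$, in time polynomial in $m$ and the circuit size, such that the numbers $\mu_i=-\min_{|x|=1}P_i(x)$ lie in $(0,\varepsilon]$. Moreover,

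$$\mu_1\le(1-\sqrt\varepsilon)\mu_0\ \text{ if the circuit accepts},\qquad\mu_0\le(1-\sqrt\varepsilon)\mu_1\ \text{ otherwise}.$$

**Proof.** Let $\rho_i(z)$ be the sum of the squares of the polynomials defining $Z_i$. Put $K=4n+2$ and $\kappa=(16K)^{-2}$. For $e\in\mathbb R^m$ and $w\in\mathbb R$, let

$$\chi(e)=(e_1-\tfrac14)^2+\sum_{j<m}(e_{j+1}-e_j^2)^2,\qquad\omega=1+|z|^2+|e|^2+w^2-K,$$

$$\hat P_i(z,e,w)=\rho_i(z)+\omega^2+\chi(e)-\kappa z_1e_m^2.$$

Let $P_i$ be the homogenization of $\hat P_i$ of degree four. It is nonnegative where the homogenizing variable vanishes. Hence $\mu_i=\sup\{-\hat P_i/(K+\omega)^2\}$, provided this supremum is positive.

Consider a point with $\hat P_i<0$. If $\omega\ge1$, then $\kappa z_1e_m^2\le\kappa(K+\omega)^2\le\omega^2$, which is impossible. So $|z|^2+|e|^2\le K$. Each residual in $\chi$ is then at most $\min(1,|e_m|)/16$ in absolute value. Forward induction gives $|e_j|\le5/16$. Backward induction gives $|e_{j+1}|\ge|e_m|$ and

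$$|e_{j+1}|\le\tfrac{16}{15}e_j^2\le\tfrac13|e_j|.$$

Thus $|e|\le1$ and $e_m^2\le3^{-2^m}$. Consequently, $\rho_i$, $\omega^2$, and $-\hat P_i$ are all at most $\varepsilon$ at this point.

By Lemma 2.1(b), $|\alpha_0-\alpha_1|\ge\gamma:=2^{-\Lambda}$. By the same lemma, $\rho_i\ge2^{-\Lambda'}$ on the compact set $\{|z|^2\le K,\ z_1\ge\alpha_i+\gamma/2\}$. Neither bound involves $m$. Choose $m_0$ so that $\varepsilon<2^{-\Lambda'}$ and $12\sqrt\varepsilon\le\gamma$. Then $\hat P_i<0$ forces $z_1\le\alpha_i+\gamma/2$.

The function

$$\Phi(a)=\max_{|e|\le1}\{\kappa ae_m^2-\chi(e)\}$$

is convex and nondecreasing. It satisfies $\Phi(0)=0$, and $\Phi(a)>0$ for $a>0$. We obtain

$$\frac{\Phi(\alpha_i)}{K^2}\le\mu_i\le\frac{\Phi(\alpha_i+\gamma/2)}{K^2(1-\sqrt\varepsilon)^2}.$$

For the left inequality, take optimal $z\in Z_i$ and $e$, and choose $w$ so that $\omega=0$.

If $\alpha_0>\alpha_1$, then $\alpha_1+\gamma/2\le(1-\gamma/4)\alpha_0$. Convexity gives

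$$\mu_1\le(1-\gamma/4)(1-\sqrt\varepsilon)^{-2}\mu_0\le(1-\sqrt\varepsilon)\mu_0.$$

The other case is symmetric. □

We now replace polynomials by norms. The use of Taylor expansions at a doubly exponentially small scale follows Miltzow and Schmiermann (Ref. 14).

**Lemma 4.3.** From a rational quartic form $P$, one can compute in polynomial time an integer $M\ge1$ and a function $G$ such that

$$\big|G(x)-P(x)-|x|^6\big|\le M|x|^8\quad\text{for all }x.$$

Here, $G$ is a rational quadratic plus a sum of Euclidean norms of rational affine maps into $\mathbb R^2$.

**Proof.** Let $\phi(t)=(1+t^2)^{1/2}$. The rational $a$ with $\phi(a)$ rational are dense, and all derivatives of $\phi$ are rational at these points.

The vectors $(\phi^{(4)}(a),\phi^{(6)}(a))$ at these points positively span $\mathbb R^2$. Otherwise, a nontrivial combination of $\phi^{(4)}$ and $\phi^{(6)}$ would be nonnegative on $\mathbb R$. Its integral is zero, so it would vanish identically. This contradicts $\phi^{(4)}\sim12t^{-5}$ and $\phi^{(6)}\sim360t^{-7}$ as $t\to\infty$.

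Thus each of the four polynomials $\pm t^4,\pm t^6$ equals a rational quadratic, plus a nonnegative rational combination of functions $\phi(a+t)+\phi(a-t)$, plus an error bounded on $\mathbb R$ by a constant times $t^8$. By polarization, $P(x)+|x|^6$ is a rational combination of polynomially many fourth and sixth powers of integer linear forms. Substitute the four fixed representations. □

**Theorem 4.1.** Deciding the existence of an optimal solution is $\mathrm P^{\mathrm{opt}}$-complete for each of the following classes of programs with rational data:

(i) the programs (P) with $h$ of the form (1), where $k$ is part of the input;

(ii) unconstrained minimization of a polynomial of degree four;

(iii) minimization of a linear function under weak quadratic inequalities;

(iv) minimization of a polynomial under weak polynomial inequalities.

Hardness persists for feasible programs that are bounded below.

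**Proof.** Introduce new variables for the square roots and the objective. This turns (i) into a special case of (iii). It is therefore enough to prove membership for (iv) and hardness for (i) and (ii).

*Membership.* By Lemma 2.1(a), the optimal set, if nonempty, meets a ball of radius $R_1=2^\Lambda$ about the origin. Consider the feasible points that are strictly better than all feasible points of this ball. If there is one, there is one of norm at most $R_2=2^{\Lambda'}\ge R_1$. So a solution exists exactly when the first ball contains a feasible point and the minima over the two balls agree. An optimization circuit can test this.

*Hardness of (i).* Take $P_0,P_1$ from Lemma 4.2, each in $N$ variables. Take $G_0,G_1$ from Lemma 4.3, with a common $M$. Since $\log(MN)$ is polynomial in $m$ and the circuit size, a polynomially bounded $m$ ensures that $8MN\sqrt\varepsilon<1$.

Let $\beta=1/(2MN)$, and let $g_i$ be the minimum of $G_i$ on $\|x\|_\infty\le\beta$. On this cube,

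$$G_i(x)\ge-\mu_i|x|^4+\tfrac12|x|^6.\tag4$$

Negative values occur only in the ball $|x|^2\le2\varepsilon$. This ball lies in the cube, and on it the error in Lemma 4.3 is at most $2M\varepsilon|x|^6$. Minimizing along rays gives

$$\frac{4\mu_i^3}{27(1+2M\varepsilon)^2}\le-g_i\le\frac{4\mu_i^3}{27(1-2M\varepsilon)^2}.$$

Now

$$(1-\sqrt\varepsilon)^3<1-8M\varepsilon\le\Big(\frac{1-2M\varepsilon}{1+2M\varepsilon}\Big)^2.$$

Hence $g_0<g_1$ if the circuit accepts, and $g_0>g_1$ otherwise.

Consider $G_0(x)+G_1(y)+ab$ on the polytope

$$\|x\|_\infty\le a\le\beta,\qquad\|y\|_\infty\le b\le\beta.$$

If $0<a\le b$, then (4) gives $G_0(x)+ab\ge a^2-N^2a^4>0$. Replacing $(x,a)$ by zero then lowers the value. By symmetry, every minimizer has $ab=0$. So there is a minimizer with $b=0$ exactly when $g_0\le g_1$. Lemma 2.2 completes the reduction.

*Hardness of (ii).* Put

$$f(x,y)=P_0(x)+P_1(y)+(|x|^2+|y|^2-1)^2.$$

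This function is coercive, and its minimum is negative. Use $P_0(x)+P_1(y)\ge-\mu_0|x|^4-\mu_1|y|^4$ on each sphere about the origin. It shows that all minimizers have $y=0$ and $x\ne0$ if $\mu_0>\mu_1$, and that all have $x=0$ if $\mu_0<\mu_1$.

The quartic $f(x,y)+(v^Tx-1)^2$ has infimum $\min f$, because its last term can be made zero whenever $x\ne0$. This infimum is attained exactly when $f$ has a minimizer with $x\ne0$, that is, when the circuit accepts. □

**Remark 4.1.** In each of these classes, existence and nonexistence are reducible to one another. Since existence is an $\exists\forall$ sentence, it follows that

$$\mathrm P^{\exists\mathbb R}\subseteq\mathrm P^{\mathrm{opt}}\subseteq\Sigma_2\mathbb R\cap\mathrm{co}\,\Sigma_2\mathbb R.$$

So these existence questions lie in neither $\exists\mathbb R$ nor its complementary class, unless the two coincide. They are not $\Sigma_2\mathbb R$-complete unless $\Sigma_2\mathbb R$ is closed under complement.

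## 5. Support Functions and Short Certificates

We first show that every element of a finite, existentially defined set of reals has a short $\exists\forall$ definition.

Let $A$ be a linearly ordered set of $N$ elements. Let $\mathcal H$ be a family of subsets of $A$ that separates points and is closed under complement. A *cell of order $d$* is an intersection of at most $d$ members of $\mathcal H$, the empty intersection being $A$. Repeated halving shows that some point is a cell of order at most $\log_2N$, but a prescribed point need not be (see Ref. 15). The ordering allows us to reach every point.

**Lemma 5.1.** For each $a\in A$, there are cells $C_1,\dots,C_m$ of order at most $\log_{3/2}N$, with $m\le1+\log_{4/3}N$, such that $a$ is the least possible last term of a chain

$$u_1<\dots<u_m,\qquad u_j\in C_j.$$

**Proof.** For $T\subset A$, let $M_d(T)$ be the largest number of pairwise disjoint cells of order $d$ that all meet $T$. Put

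$$\Psi(T)=\max_{d\ge0}(2/3)^dM_d(T).$$

This function is monotone in $T$. For $T\neq\emptyset$, it lies in $[1,N]$, and the maximum is attained at some $d\le\log_{3/2}N$.

Suppose that $U\subset T$ and $\Psi(U)>\frac34\Psi(T)$. Take $d$ and a family of cells realizing $\Psi(U)$. If each of them also met $T\setminus U$, each would contain two points of $T$. Splitting each cell by a member of $\mathcal H$ that separates these two points would give $M_{d+1}(T)\ge2M_d(U)$. Then $\Psi(T)\ge\frac43\Psi(U)$, a contradiction. Hence some cell of order at most $\log_{3/2}N$ meets $U$ and misses $T\setminus U$.

Start with $T_1=\{x\in A:x\le a\}$. Given $T_j\ne\emptyset$, let $U$ be its shortest final segment with $\Psi(U)>\frac34\Psi(T_j)$. Let $C_j$ be a cell as just described, and put

$$u_j=\min(C_j\cap T_j),\qquad T_{j+1}=\{x\in T_j:x>u_j\}.$$

Since $u_j\in U$, the set $T_{j+1}$ is a proper final segment of $U$. So $\Psi(T_{j+1})\le\frac34\Psi(T_j)$. Within the stated number of steps, $T_{m+1}$ is empty, which means that $u_m=a$.

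Any other chain $u_j'\in C_j$ satisfies $u_j'\ge u_j$. Indeed, by induction, either $u_j'>a$ or $u_j'\in C_j\cap T_j$. □

**Lemma 5.2.** Let $A\subset\mathbb R$ be a finite set defined by an existential formula of size $s$. Every $a\in A$ is the only solution of an $\exists\forall$ formula of size polynomial in $s$.

**Proof.** For integers $0\le j\le8\Lambda$ and $|e|\le\Lambda+2$, put

$$H_{j,e}=\{x\in A:\ j2^e\le b-x\le(j+1)2^e\text{ for some }b\in A\}.$$

We claim that these sets separate points. Let $x<x'$ be in $A$, and put $d=x'-x$. Let $b$ be the least element of $A$ with $b\ge x$ and $A\cap(b,b+2d]=\emptyset$. By Lemma 2.1(b), $b-x\le2\Lambda d$.

Choose $e$ with $d/4<2^e\le d/2$, and put $j=\lfloor(b-x)/2^e\rfloor$. These integers are in the stated ranges, and $x\in H_{j,e}$. On the other hand,

$$x'+[j2^e,(j+1)2^e]\subset[b+d/2,\ b+3d/2],$$

so $x'\notin H_{j,e}$.

The numbers $j2^e$ have circuits of polynomial size. Thus the sets $H_{j,e}$ and their complements in $A$ have $\exists\forall$ formulas of polynomial size. So do the cells of Lemma 5.1. By that lemma, $x\ge a$ is equivalent to

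$$\exists u_1\in C_1\ \cdots\ \exists u_m\in C_m:\quad u_1<\dots<u_m\le x.$$

Reversing the order gives such a formula for $x\le a$. Take the conjunction. □

Write $Q$ for a cube $[-1,1]^n$ of the appropriate dimension. A *minimax function of depth $\ell$* is obtained from a polynomial, given by a circuit, by $\ell$ successive maximizations or minimizations over such cubes. It is semialgebraic and locally Lipschitz.

The next proof uses ideas from the theory of semialgebraic subdifferentials (Ref. 16) and conservative fields (Ref. 17). The subdifferential graph is enlarged to a set that still has small dimension, but has an existential definition. We denote Clarke's generalized gradient by $\partial$ (Ref. 18).

**Lemma 5.3.** Fix $\ell$. Let $g$ be a minimax function of depth $\ell$ and size $s$, and let $\delta=2^{-2^r}$. Some $x\in Q$ with $g(x)\le\min_Qg+\delta$ is the only solution of an $\exists\forall$ formula of size polynomial in $s+r$.

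**Proof.** Call a semialgebraic set $\Gamma\subset\mathbb R^n\times\mathbb R\times\mathbb R^n$ a *carrier* of a function $g$ on $\mathbb R^n$ if:

(i) its part over each compact set of values of $x$ is compact;

(ii) $(x,g(x),\xi)\in\Gamma$ for all $x$ and all $\xi\in\partial g(x)$;

(iii) every semialgebraic curve $(x,t,\xi)$ in $\Gamma$ satisfies $t'=\xi^Tx'$, except at finitely many parameter values.

We show that a minimax function of bounded depth has a carrier with an existential formula of polynomial size. For a polynomial $f$, take the graph of $(f,\nabla f)$. Next, suppose that $g(x)$ is the minimum or maximum of $\tilde g(x,y)$ over $y\in Q$, and that $\tilde\Gamma$ is a carrier of $\tilde g$. Put

$$\Gamma^0=\{(x,t,\xi):\ \exists y\in Q\ \exists\eta,\ \ (x,y,t,\xi,\eta)\in\tilde\Gamma,\ \ \eta_i(1-y_i^2)=0\text{ for all }i\}.$$

Obtain $\Gamma$ by taking the convex hull in $\xi$ for each fixed $(x,t)$. By Carathéodory's theorem, this requires $n+1$ copies of the formula for $\Gamma^0$. Both sets satisfy (i).

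To prove (iii), choose all witnesses semialgebraically along the curve. They are differentiable outside a finite set. Where $y_i=\pm1$ and $y_i$ is differentiable, $y_i'=0$. So $\eta^Ty'=0$, and (iii) passes from $\tilde\Gamma$ to $\Gamma^0$. It is preserved by convex combinations in $\xi$.

To prove (ii), note that $g$ is continuously differentiable on an open set $U$ of full measure. Let $x\in U$, and let $y$ be optimal. Then $(x,y)$ is an extremum of $\tilde g-g$ on $U\times Q$. Clarke's necessary condition gives $(\nabla g(x),\eta)\in\partial\tilde g(x,y)$, with $\eta_i=0$ whenever $|y_i|<1$. Thus $(x,g(x),\nabla g(x))\in\Gamma^0$. At an arbitrary point, $\partial g$ is the convex hull of the limits of gradients taken in $U$ (Ref. 18, Theorem 2.5.1). Since $\Gamma^0$ is closed, (ii) follows.

A carrier has dimension at most $n$. Indeed, on each smooth semialgebraic stratum, (iii) and continuity give $dt=\sum\xi_i\,dx_i$. Hence $\sum d\xi_i\wedge dx_i=0$ on the stratum. Its tangent spaces therefore project injectively onto isotropic subspaces of the symplectic space $\mathbb R^{2n}$.

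Now return to the function $g$ of the statement, and apply this construction to the concave minimax function

$$V(c)=\min_{x\in Q}\{g(x)-c^Tx\}.$$

Let $\Gamma$ be its carrier, and let $E$ be the set of $c$ for which the fiber $\Gamma_c$ is infinite. Since $\dim\Gamma\le n$, the set $E$ has empty interior. A compact fiber is infinite exactly when it contains arbitrarily close distinct points. So $E$ has a formula of polynomial size with a bounded number of blocks. By Lemma 2.1(c), some point $c$ of the grid

$$\frac{\delta}{2n\Lambda}\{0,1,\dots,\Lambda\}^n$$

lies outside $E$. Its coordinates have circuits of size polynomial in $s+r$.

Let $x$ attain $V(c)$. Then $g(x)\le\min_Qg+2\|c\|_1\le\min_Qg+\delta$. Also, $-x$ is a supergradient of $V$ at $c$, so $(c,V(c),-x)\in\Gamma$. Each coordinate of $x$ therefore belongs to a finite set with an existential formula of polynomial size. Apply Lemma 5.2 to each coordinate. □

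The following normal form, and the use of a Łojasiewicz inequality to obtain it, are in substance due to Schaefer and Štefankovič (Ref. 8). We prove the version needed here.

**Lemma 5.4.** Fix $\ell\ge0$. Let $\Theta(x)$ be a formula with $\ell+1$ alternating blocks, the first existential. One can compute in polynomial time a minimax function $g=\max\min\cdots f$ of depth $\ell$, with alternating operators, such that

$$\Theta(x)\iff\exists z\in\mathbb R^m:\ g(x,z)\le0.$$

**Proof.** For $\ell=0$, this is the usual reduction of an existential formula to the vanishing of a sum of squares. An outer existential block can be absorbed in $z$. For the induction, it is therefore enough to put the condition

$$g(x,z)>0\quad\text{for all }z\tag5$$

into the required form, with depth increased by one.

Substitute $z=u/w^2$ in the circuit for $f$, and carry numerators and denominators separately. This gives a circuit for a polynomial $\tilde f=w^{2d}f(x,u/w^2,y)$, for some $d$. Let $\tilde g$ be the corresponding minimax function, and put $\psi(w)=\min_{u\in Q}\tilde g(x,u,w)$.

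The function $\psi$ is even and continuous, and (5) says that it is positive on $(0,1]$. By Lemma 2.1(d), with $x$ as a parameter, this holds exactly when some $\zeta\in\mathbb R$ satisfies $\zeta^2\psi(w)\ge w^{2\Lambda}$ on $[-1,1]$. That condition is

$$\exists\zeta:\quad\max_{(u,w)\in Q}\ \min\max\cdots\big(w^{2\Lambda}-\zeta^2\tilde f\,\big)\le0.\qquad\square$$

**Theorem 5.1.** For every $\ell\ge2$,

$$\Sigma_{\ell+1}\mathbb R=\mathrm{NP}^{\Sigma_\ell\mathbb R}.$$

Two oracle queries suffice.

**Proof.** Take a sentence with $\ell+1$ blocks, the first existential, and let $g$ be given by Lemma 5.4. By Lemma 2.1(a), there is $R=2^\Lambda$ such that the sentence is true exactly when

$$v:=\min_{z\in Q}g(Rz)\le0.\tag6$$

By Lemma 2.1(b), there is $\delta=2^{-2^r}$, with $r$ polynomially bounded, such that $v>0$ implies $v>\delta$.

The machine guesses the text of an $\exists\forall$ formula $\nu(z)$ of polynomial size. It accepts if both of the following sentences are true:

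$$\exists z\in Q:\ \nu(z),\qquad\qquad\forall z:\ \big(\nu(z)\Rightarrow g(Rz)\le\delta\big).$$

The first is an $\exists\forall$ sentence. The inequality $g(Rz)\le\delta$ is expressed by $\ell$ blocks, the first universal, and $\neg\nu$ is a $\forall\exists$ formula. Since $\ell\ge2$, the negation of the second sentence is also a question for the oracle.

If the machine accepts, then $v\le\delta$, and hence $v\le0$. Conversely, if $v\le0$, Lemma 5.3 provides a successful guess.

For the opposite inclusion, use the complete problem whose quantifier-free part is one quartic equation or its negation. Guess the whole computation, including the coefficient arrays of the queries and the answers, with variables restricted to $\{0,1\}$. The positive answers are verified by $\ell$ blocks starting with $\exists$, and the negative answers by $\ell$ blocks starting with $\forall$. The resulting sentence has $\ell+1$ blocks, the first existential. □

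**Theorem 5.2.** Let $h$ have the form (2), where $S$ is given by an existential formula and is promised to be nonempty and compact. Deciding whether (P) has an optimal solution is $\Sigma_2\mathbb R$-hard. Both existence and nonexistence are in $\mathrm{NP}^{\Sigma_2\mathbb R}$.

**Proof.** Existence is the sentence

$$\exists x\in X\ \ \forall x'\in X\ \forall v\in S\ \ \exists v'\in S:\quad q(x)+x^Tv\le q(x')+x'^Tv'.$$

By Lemma 2.1(a), the optimal set, if nonempty, has a point of norm at most $R=2^\Lambda$. Since $F$ is continuous, nonexistence means that $X$ is empty or

$$\exists x\in X\ \ \forall x'\in X\text{ with }|x'|\le R\ \ \forall v\in S\ \ \exists v'\in S:\quad q(x)+x^Tv<q(x')+x'^Tv'.$$

Both sentences have three blocks after the formula for $S$ is inserted. Theorem 5.1 gives the upper bounds.

For hardness, Lemma 5.4 and (6) reduce any $\exists\forall$ sentence to

$$\min_{z\in Q}\max_{y\in Q}f(z,y)\le0.\tag7$$

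For $x=(z,b)\in Y=Q\times[0,1]$, put

$$\varphi(x,y)=2^{-\Lambda}(1-b)f(z,y)+|x|^2.$$

The second derivatives of a circuit are at most doubly exponential on a cube. So, for suitable $\Lambda$, the function $\varphi(\cdot,y)$ is convex on $Y$ for every $y\in Q$. The set

$$S_0=\big\{\big(\nabla_x\varphi(u,y),\ \varphi(u,y)-u^T\nabla_x\varphi(u,y)\big):\ u\in Y,\ y\in Q\big\}$$

is compact and has an existential formula of polynomial size. A differentiable convex function is the maximum of its tangents. Therefore, on $Y$,

$$\max_{v\in S_0}(x,1)^Tv-|x|^2=2^{-\Lambda}(1-b)\max_{y\in Q}f(z,y).$$

This function has a minimizer with $b=0$ exactly when (7) holds. Apply Lemma 2.2 with $p=2$, and take for $S$ the sum of $S_0$ and the unit disc in the coordinates $(b,r)$. □

**Remark 5.1.** Three questions are not settled here. We have not found the exact complexity of existence for a single $p$-norm with $1<p<\infty$, $p\ne2$. We do not know whether $\mathrm P^{\mathrm{opt}}=\mathrm P^{\exists\mathbb R}$. Finally, the proof of Theorem 5.1 does not cover $\ell=1$, because the formulas of Lemma 5.2 contain a universal block.
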